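\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbf{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sol}{\mathcal{S}^\star}
\newcommand{\zs}{z^\star}
\newcommand{\oB}{{\bar B}}
\newcommand{\oN}{{\bar N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\mybox}[1]{\begin{center}\fbox{\parbox{0.88\textwidth}{\centering #1}}\end{center}}

\title{Active set identification without a stability radius\\ for linear programs}
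\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known bounds on the time that a primal-dual method needs to identify the active set blow up as the limit of its iterates approaches degeneracy. When solutions are not unique, this limit depends on the starting point and can be arbitrarily close to degenerate, even for a fixed problem. We show that for linear programs the dependence on the limit can be removed. The proximal point method, the primal-dual hybrid gradient method (PDHG), and proximal ADMM identify the active set within $\widetilde O(md\nu^2)$ iterations. Here $m$ is the number of constraints, $d$ is the rank of those that are tight at every solution, and $\nu$ is the condition number in the usual linear rate. From then on, every multiplier and every slack converges linearly in \emph{relative} error, however small its limit. A lower bound for the proximal point method matches the iteration count up to a logarithm. As an application, PDHG identifies the active set of totally unimodular programs with small integer data in polynomially many iterations. No such uniform bound exists for quadratic programs.
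\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a linear program (LP) and its dual,
\begin{equation}\label{eq:lp}
\min_{x\in\RR^n}\ \ip{c,x}\ \ \text{s.t.}\ \ Ax\le b,
\qquad\qquad
\max_{y\in\RR^m_+}\ -\ip{b,y}\ \ \text{s.t.}\ \ c+A^\top y=0 .
\end{equation}
The proximal point method (PPM) and the primal-dual hybrid gradient method (PDHG) generate iterates $z^k=(x^k,y^k)$ that converge to some solution $\zs=(x^\star,y^\star)$. With $s^\star=b-Ax^\star$, this limit sorts the constraints into nonactive, active, and degenerate ones:
\[
N=\{j: s_j^\star>0\},\qquad B_a=\{j:y_j^\star>0\},\qquad B_d=\{j:s^\star_j=y^\star_j=0\}.
\]
D\'iaz, Izquierdo Lehmann, Lu, and Yang \cite{DILY}, extending \cite{LY} to general convex programs, proved that the iterates eventually stay in
\[
\cM=\{(x,y)\in\RR^n\times\RR^m_+ : (Ax-b)_N<0,\ y_N=0,\ y_{B_a}>0\}.
\]
Their estimates involve a metric subregularity modulus and the \emph{radius of active-set stability} $\delta$. This is the distance from $\zs$ to the nearest point at which a strict inequality in the definition of $\cM$ fails. One of their bounds grows like $\delta^{-2}$. Another grows like $\nu^2\log(1/\delta)$, where $\nu$ is the reciprocal of the modulus, scaled by the stepsize.

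The two quantities are of different kinds. The modulus belongs to the problem, whereas $\delta$ belongs to a particular run. Every solution is its own limit, so as soon as \eqref{eq:lp} has one degenerate solution, $\delta$ takes arbitrarily small values over a bounded set of starting points. Moreover, $\zs$ need not be a vertex, so the usual determinant estimates do not bound $\delta$ from below. Yet a dependence on $\delta$ looks unavoidable, since a linearly convergent method needs about $\log(1/\delta)$ steps to resolve a quantity of size $\delta$. This leads to our question.

\mybox{\emph{Does a small radius of active-set stability really delay identification, or can the identification time be bounded without knowing anything about the limit?}}

For linear programs such a bound exists, and we determine its order. Let $d$ be the rank of the constraints that are tight at all solutions. Assume that the stepsize is at most $1/(2\|A\|_{\rm op})$.

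\mybox{PPM and PDHG identify $\cM$ within $O\big(m(d+1)\,\nu^2\log((m+n)\nu)\big)$ iterations,\\ whatever the value of $\delta$.}

\noindent At that time the iterates may still be far outside the $\delta$-ball around $\zs$. Identification happens anyway because each constraint converges on its own scale: the error in $y_j^k$ is a geometrically decaying fraction of $y_j^\star$, and likewise for the slacks. Thus $\log(1/\delta)$ can be traded for a dimensional factor. That factor is necessary.

\mybox{For $m\ge 2d$, PPM can need $\Omega(md\,\nu^2)$ iterations to identify $\cM$.}

The upper bound has three ingredients. First, we write the iteration as a linear system driven by a nonnegative \emph{defect}, which records disagreement with the optimal partition of the LP. The free motion of this system oscillates, so a one-sided bound on a coordinate gives a two-sided bound of comparable scale. Second, the total future defect decays linearly relative to its own size, even when it is tiny compared with $\|z^k-\zs\|$. Third, averaging past iterates with Poisson weights shows that the defect \emph{cannot} keep decaying while it is much larger than the limiting margins of the constraints that produce it. Together, these facts force the unsettled constraint with the largest margin to settle within $\widetilde O(d\nu^2)$ steps.

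\paragraph*{Outline.} After reviewing earlier work, we fix notation in Section~\ref{sec:prelims} and the class of methods in Section~\ref{sec:setting}. Section~\ref{sec:guarantees} states the upper bound, its consequences, and the lower bound. Their proofs are in the appendices.

\subsection*{Related literature}

The closest works are \cite{DILY}, \cite{LY}, and a recent paper of Liu, Lu, and Ge \cite{LLG}. The last of these uses generating functions to prove that PDHG on an LP identifies $B_d$ as soon as it has identified $N$ and $B_a$. The resulting iteration bound \cite[Corollary~7]{LLG} is logarithmic in the smallest positive variable or slack at the limit. Finite identification under degeneracy is therefore known. Our contribution is a bound that does not involve the limit, together with its optimality and the relative error estimate. We are not aware of an earlier proof that the identification time is even bounded on bounded sets of starting points.

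\paragraph{Identification bounds from problem data.} Results based on partial smoothness \cite{HL,LFP} are asymptotic and assume a nondegenerate limit. Xiong \cite{Xiong} bounds the identification time of restarted PDHG explicitly when the optimum is unique, in which case the data determine the limit. Hinder \cite{Hinder} gives polynomial bounds for restarted PDHG to reach a prescribed accuracy on totally unimodular programs. Interior-point methods identify the optimal partition in polynomial time \cite{MY}, but they rely on centrality to keep the margins large.

\paragraph{Finite termination of splitting methods.} Spingarn \cite{Spingarn} proved finite termination of his method for strictly feasible linear inequalities; see \cite{BDNP,PVZ} for related results on Douglas--Rachford splitting. Applying the monotonicity identity to nonnegative combinations of steps is his idea. Our Proposition~\ref{prop:backward} is a quantitative counterpart of that argument.

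\paragraph{Other tools.} Multiplying a polynomial so as to make its coefficients nonnegative goes back to Poincar\'e \cite{Poincare}, and Lemma~\ref{lem:osc} is in the spirit of Tur\'an's one-sided inequalities for power sums \cite{Turan}. Poisson averaging is a classical passage from discrete to continuous time \cite{Chernoff}. Settling the largest remaining coordinate in each round is reminiscent of Tardos' variable fixing \cite{Tardos}, although here it occurs only in the analysis.

\section{Preliminaries}\label{sec:prelims}

We write $[m]=\{1,\dots,m\}$, and $v_+$ for the positive part of a vector. The notation $0\le v\perp w\ge0$ means that $v,w\ge0$ and $\ip{v,w}=0$. For $u\in\RR^{n+m}$, the vector $u_y$ consists of the last $m$ coordinates. A positive definite matrix $P$ has condition number $\kappa(P)$ and defines the inner product $\ip{u,v}_P=\ip{u,Pv}$, with norm $\|\cdot\|_P$ and distance $\dist_P$. The subscript $2$ marks the Euclidean versions. The saddle subdifferential of \eqref{eq:lp} is the maximal monotone operator
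\[
\cF(z)=\{Mz+(c,b)-(0,s):\ 0\le y\perp s\ge0\},
\qquad M=\begin{bmatrix}0&A^\top\\-A&0\end{bmatrix},
\]
and $\sol=\cF^{-1}(0)$ is the set of primal-dual solutions.

\section{Setting and algorithms}\label{sec:setting}

\subsection{Problem class}

\begin{assumption}[\textbf{Solvability}]\label{as:solvable}
The set $\sol$ is nonempty.
\end{assumption}

By the Goldman--Tucker theorem \cite{GT}, there is an \emph{optimal partition} $[m]=\oB\cup\oN$ with two properties. Every solution has $y_\oN=0$ and $(b-Ax)_\oB=0$, and some solution has $y_\oB>0$ and $(b-Ax)_\oN>0$. We call the latter solutions strictly complementary. Unlike $(N,B_a,B_d)$, this partition depends only on the problem. We put
\[
d=\operatorname{rank}A_\oB\le\min\{m,n\},
\]
where $A_\oB$ consists of the rows indexed by $\oB$.

\subsection{Algorithmic template}

Fix a symmetric positive definite matrix $P$. We study the iteration $z^{k+1}=Tz^k$ with $T=(P+\cF)^{-1}P$. Explicitly,
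\begin{equation}\label{eq:step}
P(z^k-z^{k+1})=Mz^{k+1}+(c,b)-(0,s^{k+1}),\qquad 0\le y^{k+1}\perp s^{k+1}\ge0 .
\end{equation}
The vector $s^k$ is the method's estimate of the slack $b-Ax^k$.

\begin{assumption}[\textbf{Metric subregularity}]\label{as:subreg}
The numbers $\alpha,R>0$ satisfy $\dist_P(z^0,\sol)\le R$ and
\[
\alpha\dist_2(z,\sol)\le\dist_2(0,\cF(z))\qquad\text{whenever }\dist_P(z,\sol)\le 2R .
\]
\end{assumption}

Since $\cF$ is polyhedral, such an $\alpha$ exists for every $R$ \cite{Robinson}. It is the global modulus $\alpha_G$ of \cite{DILY}, taken over a tube of twice the initial radius. Our bounds use the constants
\[
\nu=\max\Big\{1,\frac{\lambda_{\max}(P)}{\alpha}\Big\},\qquad
\mu=\|P^{-1/2}MP^{-1/2}\|_{\rm op},\qquad
\Theta=2(m+n)\kappa(P)(1+\mu)\nu .
\]
We also set $\rho=(1+\nu^{-2})^{-1/2}$ and $\gamma=1/(8\nu^2)$, so that $\rho\le1-2\gamma$. The following fact is standard.

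\begin{proposition}\label{prop:linear}
Under Assumptions~\ref{as:solvable} and~\ref{as:subreg}, $\dist_P(Tz,\sol)\le\rho\dist_P(z,\sol)$ whenever $\dist_P(z,\sol)\le2R$. The iterates converge to some $\zs\in\sol$.
\end{proposition}

\begin{proof}
Since $P(z-Tz)\in\cF(Tz)$, monotonicity gives $\dist_P^2(Tz,\sol)+\|z-Tz\|_P^2\le\dist_P^2(z,\sol)$. Assumption~\ref{as:subreg} therefore applies at $Tz$ and yields $\dist_P(Tz,\sol)\le\nu\|z-Tz\|_P$. The two inequalities give the contraction and show that the steps are summable.
\end{proof}

\subsection{Instantiations of the template}\label{sec:instances}

The following methods have the form \eqref{eq:step}, as one checks by substitution; see also \cite{HY}. Each has a dual update $y^{k+1}=(y^k+\eta(A\tilde x^{k+1}-b))_+$, and
\begin{equation}\label{eq:slack}
s^{k+1}=b-A\tilde x^{k+1}+(y^{k+1}-y^k)/\eta .
\end{equation}

\paragraph{PPM.} Here $x^{k+1}=x^k-\eta(c+A^\top y^{k+1})$ and $\tilde x^{k+1}=x^{k+1}$. We have $P=I/\eta$ and $\mu=\eta\|A\|_{\rm op}$.

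\paragraph{PDHG.} Here $x^{k+1}=x^k-\eta(c+A^\top y^k)$ and $\tilde x^{k+1}=2x^{k+1}-x^k$, with $\eta\|A\|_{\rm op}<1$. We have
\[
P=\begin{bmatrix}I/\eta&-A^\top\\-A&I/\eta\end{bmatrix}.
\]
If $\eta\|A\|_{\rm op}\le1/2$, then $\mu\le1$ and $\kappa(P)\le3$. Reversing the signs of the off-diagonal blocks gives PDHG for the standard-form program on the right of \eqref{eq:lp}, for which $\tilde x^{k+1}=x^k$. This is the setting of \cite{LY,LLG}, and our results cover it as well.

\paragraph{Proximal ADMM.} Here $\tilde x^{k+1}=x^k$ and, for a fixed $\epsilon>0$, the point $x^{k+1}$ minimizes
\[
\ip{c+A^\top y^{k+1},x}+\tfrac\eta2\|Ax+s^{k+1}-b\|_2^2+\tfrac\epsilon2\|x-x^k\|_2^2.
\qquad\text{We have}\quad
P=\begin{bmatrix}\eta A^\top A+\epsilon I&A^\top\\A&I/\eta\end{bmatrix}.
\]

ADMM with $\epsilon=0$ and the extragradient method, both treated in \cite{DILY}, fall outside the template. We leave them open.

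\section{Guarantees}\label{sec:guarantees}

\subsection{Uniform finite time identification}\label{sec:upper}

Our main result follows. The proofs for this subsection are in Appendix~\ref{app:upper}.

\begin{theorem}[Identification without a stability radius]\label{thm:main}
There is a universal constant $C$ with the following property. Suppose that Assumptions~\ref{as:solvable} and~\ref{as:subreg} hold, and let
\[
K=\big\lceil C(1+\mu)\,m\,(d+1)\,\nu^2\log\Theta\big\rceil .
\]
Then, for all $k\ge K$ and $j\in[m]$, the iterates \eqref{eq:step} satisfy
\begin{equation}\label{eq:relative}
|y_j^k-y_j^\star|\le\frac14\exp\Big(-\frac{k-K}{8\nu^2}\Big)y_j^\star
\qquad\text{and}\qquad
|s_j^k-s_j^\star|\le\frac14\exp\Big(-\frac{k-K}{8\nu^2}\Big)s_j^\star .
\end{equation}
Moreover, $\zs$ is the $P$-orthogonal projection of $z^k$ onto the affine hull of $\sol$.
\end{theorem}

In particular, $y^k$ and $s^k$ have exactly the supports of $y^\star$ and $s^\star$ from iteration $K$ on. For the concrete methods, the true slacks are controlled too.

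\begin{corollary}\label{cor:M}
For the methods of Section~\ref{sec:instances} and all $k\ge2K$, we have $z^k\in\cM$. In addition, $y_j^k=0$ and $(Ax^k)_j=b_j$ for every $j\in B_d$.
\end{corollary}

The same $K$ serves all starting points within distance $R$ of $\sol$. On this set the limit map $z^0\mapsto\zs$ equals $T^K$ followed by an affine projection, so it is piecewise affine with finitely many pieces. For a run whose $\delta$ happens to be moderate, the bounds of \cite{DILY,LY,LLG} can be smaller than $K$, and one may use the minimum.

\subsection{Totally unimodular programs}\label{sec:tu}

Theorem~\ref{thm:main} turns any estimate of the modulus into an identification bound. The following instance is proved in Appendix~\ref{app:tu}.

\begin{corollary}\label{cor:tu}
Let $A\ne0$ be totally unimodular, let $b$ and $c$ be integral, and suppose that Assumption~\ref{as:solvable} holds. Put $\Delta=\max\{1,\dist_2(z^0,\sol)\}$. Then PDHG with $\eta=1/(2\|A\|_{\rm op})$ satisfies Theorem~\ref{thm:main} and Corollary~\ref{cor:M} with
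\[
K=O\Big(m(d+1)(m+n)^2\|A\|_{\rm op}^2\,\Delta^2\log\big((m+n)\Delta\big)\Big).
\]
\end{corollary}

Basic solutions of such programs have entries of size at most $\|b\|_1+\|c\|_1$. From $z^0=0$, the bound is thus polynomial in $m$, $n$, $\|b\|_\infty$, and $\|c\|_\infty$. For bipartite matching, for example, it is polynomial in the size of the graph, however many optimal matchings there are.

\subsection{Optimality of the bound}\label{sec:lower}

The proof of Theorem~\ref{thm:main} spends $\widetilde O(d\nu^2)$ iterations on each constraint. The next result shows that these delays can add up. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge4$ be even, $m>d$, and $\nu\ge32$. There are an LP with $m$ constraints, $m$ variables, $\|A\|_{\rm op}\le1$, and $\operatorname{rank}A_\oB=d$, and a point $z^0$, such that PPM with $\eta=1$ satisfies Assumptions~\ref{as:solvable} and~\ref{as:subreg} with $\alpha=1/\nu$ and $R=1/4$, while
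\[
z^k\notin\cM\qquad\text{for some}\quad k\ge\tfrac1{32}(m-d)(d-2)\,\nu^2 .
\]
\end{theorem}

The example has $d$ damped oscillators with nearly equal frequencies. A suitable combination of them takes about $d\nu^2$ steps to peak. The other $m-d$ constraints are triggered by such peaks one after another, and each moves the next into position. Thus Theorem~\ref{thm:main} is sharp for the template up to the logarithm when $m\ge2d$ and $\mu\le1$. We do not know whether PDHG can be equally slow.

Finally, the objective must be linear.

\begin{example}
Apply PPM with $\eta=1$ to $\min\{\frac12x_1^2: x_1+x_2\le0\}$, starting from $x^0=(-1,\varepsilon)$ and $y^0=0$ with $0<\varepsilon<1$. The saddle subdifferential is polyhedral, so one modulus serves all these starting points. Every solution has $y=0$. As long as $2^{-k}\ge\varepsilon$, the iterates are $x^k=(-2^{-k},\varepsilon)$ and $y^k=0$. At the first $k$ with $2^{-k}<\varepsilon$ we get $y^k>0$. Hence the support of $y^k$ can be wrong arbitrarily late.
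\end{example}

\appendix

\section{Missing proofs from Section~\ref{sec:upper}}\label{app:upper}

Multiplying $P,A,b,c,\alpha$ by a common positive factor, and $R$ by its square root, changes neither $z^k$ nor $\nu,\mu,\Theta$. It rescales $s^k$ and $s^\star$ alike. We may therefore assume that $\lambda_{\max}(P)=1$.

We write $X\lesssim Y$ if $X\le\Theta^{C'}Y$ for a universal constant $C'$. Since $\Theta\ge4$, this notation absorbs numerical constants and fixed powers of $m$, $d+1$, $\nu$, $1+\mu$, and $\kappa(P)$. The absorbed factors will end up inside a logarithm.

\subsection{The linear part of the iteration}

The difference of two steps \eqref{eq:step} solves the homogeneous system
\begin{equation}\label{eq:hom}
P(u-u^+)=Mu^+-(0,\sigma).
\end{equation}
To each solution of \eqref{eq:hom} we attach two vectors $e,r\in\RR^m$, given by
\[
(e_j,r_j)=(\sigma_j,(u^+_y)_j)\ \text{ for } j\in\oB,
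\qquad
(e_j,r_j)=((u^+_y)_j,\sigma_j)\ \text{ for } j\in\oN .
\]
We call $e$ the \emph{defect}. Both $e$ and $r$ are linear functions of the pair $(u,u^+)$.

\begin{lemma}\label{lem:linear}
Every solution of \eqref{eq:hom} satisfies
\begin{equation}\label{eq:energy}
\ip{u^+-u,u^+}_P=\ip{e,r}
\qquad\text{and}\qquad
\|e\|_2+\|r\|_2\lesssim\|u\|_P+\|u^+\|_P .
\end{equation}
For each $(u,e)$ there is exactly one solution. It has the form $u^+=Lu+Ee$, $r=Fu+He$, where the linear maps $L,E,F,H$ have norms $\lesssim1$.
\end{lemma}

\begin{proof}
Taking the inner product of \eqref{eq:hom} with $u^+$ gives the identity, because $M$ is skew-symmetric. The inequality follows from $\|\sigma\|_2\le\|u\|_P+(1+\mu)\|u^+\|_P$ and $\|u^+\|_2\le\kappa(P)^{1/2}\|u^+\|_P$. If $\|u^+\|_P\ge\|u\|_P$, then \eqref{eq:energy} gives $\|u^+\|_P^2\lesssim(\|u\|_P+\|e\|_2)\|u^+\|_P$. In all cases, therefore,
\[
\|u^+\|_P+\|r\|_2\lesssim\|u\|_P+\|e\|_2 .
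\]
For fixed $(u,e)$, \eqref{eq:hom} is a square linear system in $r$ and the first $n$ coordinates of $u^+$. The last estimate shows that it is nonsingular and bounds its solution.
\end{proof}

For any point $z$, let $y^+$ and $s^+$ be the multiplier and slack produced by one step \eqref{eq:step} from $z$. Define $e(z)=(s^+_\oB,y^+_\oN)$ and $r(z)=(y^+_\oB,s^+_\oN)$, so that $0\le e(z)\perp r(z)\ge0$. Every $\hat z\in\sol$ has $T\hat z=\hat z$ and $e(\hat z)=0$. Hence
\begin{equation}\label{eq:lcp}
Tz-\hat z=L(z-\hat z)+Ee(z),\qquad r(z)=r(\hat z)+F(z-\hat z)+He(z).
\end{equation}

\begin{lemma}\label{lem:stability}
Let $\hat z\in\sol$, $z\in\RR^{n+m}$, and $e,\xi\in\RR^m$ satisfy $0\le e\perp r(\hat z)+F(z-\hat z)+He+\xi\ge0$. Then $\|e-e(z)\|_2\lesssim\|\xi\|_2$. In particular, $\|e(z)\|_2\lesssim\dist_P(z,\sol)$ for all $z$, and $e(z)=0$ near any strictly complementary solution.
\end{lemma}

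\begin{proof}
Put $v=e-e(z)$. The two complementarity relations give $\ip{v,Hv+\xi}\le0$. By \eqref{eq:energy} with $u=0$,
\[
\|v\|_2^2\lesssim\|Ev\|_P^2=\ip{v,Hv}\le\|v\|_2\|\xi\|_2 .
\]
For the second claim take $e=0$ and $\xi=-F(z-\hat z)$. For the third take $e=\xi=0$ and use $r(\hat z)>0$.
\end{proof}

\subsection{Free oscillations}

Taking $e=0$ in \eqref{eq:energy} shows that $2L-I$ is a $P$-isometry. So $L$ is normal and nonexpansive for the $P$-inner product, and its eigenvalues have the form $\cos\theta\exp(\ii\theta)$ with $|\theta|\le\pi/2$. Let $\Pi$ be the $P$-orthogonal projector onto the $P$-orthogonal complement of $\ker(I-L)$. It commutes with $L$. By \eqref{eq:lcp}, $\sol-\sol\subseteq\ker(I-L)$, whence
\begin{equation}\label{eq:pi}
\|\Pi(z-\hat z)\|_P\le\dist_P(z,\sol)\qquad\text{for all } z\in\RR^{n+m},\ \hat z\in\sol .
\end{equation}
Set $p=2d+1$ and $D=p\lfloor5\nu\rfloor$.

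\begin{lemma}\label{lem:filter}
The restriction of $L$ to $\range\Pi$ has at most $p$ distinct eigenvalues, all of modulus at most $\rho$. There is a polynomial $\chi(t)=\sum_{i=0}^D\chi_it^i$ with $\chi_i\ge0$, $\sum_i\chi_i=1$, and $\chi(L)\Pi=0$.
\end{lemma}

\begin{proof}
Let $\hat z$ be strictly complementary and let $u\in\range\Pi$ be small. Lemma~\ref{lem:stability} gives $T(\hat z+u)=\hat z+Lu$. By \eqref{eq:pi} and Proposition~\ref{prop:linear}, $\|Lu\|_P\le\dist_P(T(\hat z+u),\sol)\le\rho\|u\|_P$.

Next, let $Lu=\lambda u$ with complex $u\neq0$ and $\lambda\notin\{0,1\}$. Then $(u_y)_\oN=0$, and \eqref{eq:hom} gives $(1-\lambda)P'u'=\lambda M'u'$, where primes denote deletion of the coordinates $y_\oN$. So $(1-\lambda)/\lambda$ is a nonzero eigenvalue of $(P')^{-1}M'$, a matrix of rank $2d$. Counting $\lambda=0$, there are at most $p$ eigenvalues on $\range\Pi$.

Consider one of them with argument $\theta\in(0,\pi/2)$. From $\cos\theta\le\rho$ we get $\theta\ge\arctan(1/\nu)\ge\pi/(4\nu)$. For $j=\lfloor\pi/\theta\rfloor$, the segment from $\lambda^j$ to $\lambda^{j+1}$ meets the negative real axis. Hence $0$ is a convex combination of $1,\lambda^j,\lambda^{j+1}$, with positive weight on $1$. The weights define a polynomial of degree at most $4\nu+1\le5\nu$ that vanishes at $\lambda$ and $\bar\lambda$. Let $\chi$ be the product of these polynomials, multiplied by $t$ if $0$ is an eigenvalue. Since $L$ is diagonalizable, $\chi(L)\Pi=0$.
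\end{proof}

Fix an index $i_0\le D$ with $\chi_{i_0}\ge1/(D+1)$, and define
\[
W=D+\big\lceil\gamma^{-1}\log\big(4D(2/\gamma)^p\big)\big\rceil=O(p\nu^2\log\Theta).
\]
The point of the next lemma is that its conclusion does not involve the size of $u$.

\begin{lemma}\label{lem:osc}
Let $f_l=\ip{a,L^l\Pi u}$ for some $a,u\in\RR^{n+m}$, and let $h\ge0$. If $f_l\ge-h$ for all $l\ge0$, then
\[
|f_l|\le\tfrac14\exp(-\gamma(l-W))\,h\qquad\text{for all } l\ge W .
\]
\end{lemma}

\begin{proof}
Since $\sum_i\chi_if_{l+i}=0$, we have $\chi_{i_0}f_{l+i_0}\le(1-\chi_{i_0})h$. Thus $|f_l|\le Dh$ for all $l\ge D$.

Let $\lambda_1,\dots,\lambda_{p'}$ be the distinct eigenvalues of $L$ on $\range\Pi$. Newton interpolation of $t^l$ at these nodes gives
\[
L^l\Pi=\sum_{j=0}^{\min\{l,\,p'-1\}}c_{l,j}\,(L-\lambda_1I)\cdots(L-\lambda_jI)\,\Pi .
\]
The divided difference $c_{l,j}$ is the sum of all monomials of degree $l-j$ in $\lambda_1,\dots,\lambda_{j+1}$, so $|c_{l,j}|\le\binom lj\rho^{l-j}$. The absolute values of the coefficients of $(t-\lambda_1)\cdots(t-\lambda_j)$ sum to at most $2^j$. Applying the identity to $L^Du$ and pairing with $a$, we obtain
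\[
|f_{D+l}|\le Dh\sum_{j=0}^{\min\{l,\,p\}}\binom lj\rho^{l-j}2^j
\le Dh\,(2/\gamma)^p(\rho+\gamma)^l
\le Dh\,(2/\gamma)^p\exp(-\gamma l).
\]
The claim follows from the definition of $W$.
\end{proof}

\subsection{Decay of the defect}

Put $u^k=z^k-\zs$, $e^{k+1}=e(z^k)$, $r^{k+1}=r(z^k)$, and $r^\star=r(\zs)$. Thus $r_j^\star=y_j^\star+s_j^\star$ is the limiting margin of constraint $j$. By \eqref{eq:lcp},
\begin{equation}\label{eq:system}
u^{k+1}=Lu^k+Ee^{k+1},\qquad r^{k+1}=r^\star+Fu^k+He^{k+1},\qquad0\le e^{k+1}\perp r^{k+1}\ge0 .
\end{equation}
We measure progress by the total future defect
\[
\phi_k=\sum_{l>k}\|e^l\|_2 ,
\]
which is finite by Lemma~\ref{lem:stability} and Proposition~\ref{prop:linear}.

\begin{proposition}\label{prop:forward}
There is a number $\beta$ with $1\le\beta\lesssim1$ such that the following hold for all $k\ge0$, $l\ge W$, and $j\in[m]$.
\begin{itemize}
\item[$(i)$] $\|(I-\Pi)u^k\|_P\lesssim\phi_k$ and $\|\sum_i\chi_iu^{k+i}\|_P\lesssim\phi_k$.
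\item[$(ii)$] $|r_j^{k+l+1}-r_j^\star|\le\frac14\exp(-\gamma(l-W))\,r_j^\star+\frac54\beta\phi_k$.
\item[$(iii)$] If $r_j^\star>2\beta\phi_k$, then $e_j^{k+l+1}=0$.
\item[$(iv)$] $\phi_{k+l}\lesssim\exp(-\gamma(l-W))\,\phi_k$.
\end{itemize}
\end{proposition}

\begin{proof}
We have $(I-\Pi)(u^{l+1}-u^l)=(I-\Pi)Ee^{l+1}$ and $u^l\to0$. Summing gives $\|(I-\Pi)u^k\|_P\lesssim\phi_k$. Now fix $k$ and subtract the free oscillation that is present at time $k$:
\[
v^l=u^{k+l}-L^l\Pi u^k=(I-\Pi)u^k+\sum_{i=1}^lL^{l-i}Ee^{k+i},\qquad l\ge0 .
\]
Then $\|v^l\|_P\lesssim\phi_k$. Since $\sum_i\chi_iu^{k+i}=\sum_i\chi_iv^i$, this proves $(i)$.

Write $r^{k+l+1}=r^\star+f^l+g^l$, where $f^l=FL^l\Pi u^k$ and $g^l=Fv^l+He^{k+l+1}$. Choose $1\le\beta\lesssim1$, independent of $k$ and $l$, with $\|g^l\|_2\le\beta\phi_k$. As $r^{k+l+1}\ge0$, we have $f_j^l\ge-(r_j^\star+\beta\phi_k)$ for all $l\ge0$. Lemma~\ref{lem:osc} yields
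\begin{equation}\label{eq:fsmall}
|f_j^l|\le\tfrac14\exp(-\gamma(l-W))\,(r_j^\star+\beta\phi_k)\qquad\text{for } l\ge W .
\end{equation}
This gives $(ii)$. If $r_j^\star>2\beta\phi_k$, then $(ii)$ gives $r_j^{k+l+1}>0$, and $(iii)$ follows by complementarity.

For $(iv)$, we show that $w^l=\zs+v^l$ is almost a trajectory of $T$. Let $l\ge W$. Put $\xi_j^l=f_j^l$ if $r_j^\star\le2\beta\phi_k$, and $\xi_j^l=0$ otherwise. In the first case $(r^\star+g^l+\xi^l)_j=r_j^{k+l+1}$. In the second case $(r^\star+g^l+\xi^l)_j>0$, and $e_j^{k+l+1}=0$ by $(iii)$. Hence $0\le e^{k+l+1}\perp r^\star+g^l+\xi^l\ge0$. Lemma~\ref{lem:stability} and \eqref{eq:fsmall} give
\begin{equation}\label{eq:shadow}
\|e^{k+l+1}-e(w^l)\|_2\lesssim\|\xi^l\|_2\lesssim\exp(-\gamma(l-W))\,\phi_k .
\end{equation}
Let $\Delta_l=\dist_P(w^l,\sol)$. By \eqref{eq:pi}, $\Delta_l\le\dist_P(z^{k+l},\sol)+\|\Pi u^k\|_P\le2R$, so Proposition~\ref{prop:linear} applies to $w^l$. Also $w^{l+1}-Tw^l=E(e^{k+l+1}-e(w^l))$ and $\Delta_W\le\|v^W\|_P$. Thus there is $Y\lesssim\phi_k$ such that
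\[
\Delta_W\le Y\qquad\text{and}\qquad\Delta_{l+1}\le\rho\Delta_l+\gamma Y\exp(-\gamma(l-W))\quad\text{for } l\ge W .
\]
Since $\rho+\gamma\le\exp(-\gamma)$, induction gives $\Delta_l\le Y\exp(-\gamma(l-W))$. Combining $\|e(w^l)\|_2\lesssim\Delta_l$ with \eqref{eq:shadow}, we get $\|e^{k+l+1}\|_2\lesssim\exp(-\gamma(l-W))\phi_k$. Summing the geometric series proves $(iv)$.
\end{proof}

\subsection{An obstruction to decay}

Fix $J\subseteq[m]$ and let $\varrho=\|r_J^\star\|_2$. Call a pair $(u,u^+)$ \emph{$J$-admissible} if it solves \eqref{eq:hom} for some $\sigma$, and
\[
e\ge0,\qquad r^\star+r\ge0,\qquad y^\star+u_y\ge0,\qquad
e_{[m]\setminus J}=0,\qquad (u_y)_{\oN\setminus J}=0 .
\]
Complementarity is not required. Consequently, the $J$-admissible pairs form a convex set, and this set contains $(0,0)$.

\begin{lemma}\label{lem:admissible}
There is $\beta'$ with $1\le\beta'\lesssim1$ such that every $J$-admissible pair satisfies
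\[
\ip{u-u^+,u^+}_P\le\beta'\varrho\,(\|u\|_P+\|u^+\|_P)
\qquad\text{and}\qquad
\|u\|_P\le(1+\mu)\|u^+\|_P+\beta'\varrho .
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:energy} and $-\ip{e,r}\le\ip{e,r^\star}\le\varrho\|e\|_2$. For the second, the sign conditions give
\[
-\ip{u_y,\sigma}=-\sum_{j\in\oB}(u_y)_je_j-\sum_{j\in\oN}(u_y)_jr_j
\le\sum_{j\in\oB}r_j^\star e_j+\sum_{j\in\oN}(u_y)_jr_j^\star
\le\varrho\,(\|e\|_2+\|u_y\|_2).
\]
Taking the inner product of \eqref{eq:hom} with $u$, we find
\[
\|u\|_P^2\le(1+\mu)\|u\|_P\|u^+\|_P+\varrho\,(\|e\|_2+\|u_y\|_2).
\]
If $\|u\|_P>\|u^+\|_P$, the last term is $\lesssim\varrho\|u\|_P$, and we divide by $\|u\|_P$. Otherwise the second bound is trivial.
\end{proof}

The next proposition bounds a past defect by the present state, losing only a polynomial factor in the elapsed time. Its index runs backward in time.

\begin{proposition}\label{prop:backward}
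Let $\tau\ge1$ and $\ell\ge3(2+\mu)\tau$ be integers. Suppose that $(a_{l+1},a_l)$ is $J$-admissible with defect $e^{(l)}$ for $l=0,\dots,\ell$. Then
\[
\|e^{(\tau)}\|_2\lesssim\tau^{3/2}\,(\|a_0\|_P+\varrho).
\]
\end{proposition}

\begin{proof}
Let $S=\|a_0\|_P+\beta'\varrho$. Lemma~\ref{lem:admissible} and induction give $\|a_l\|_P\le(2+\mu)^lS$, so we may assume $S>0$. With the Poisson weights $\pi_l(t)=\exp(-t)\,t^l/l!$, define
\[
U(t)=\sum_{l=0}^\ell\pi_l(t)\,a_l,\qquad V(t)=\sum_{l=0}^\ell\pi_l(t)\,a_{l+1},\qquad0\le t\le\tau .
\]
The weights sum to at most one, so $(V(t),U(t))$ is $J$-admissible, with defect $\sum_l\pi_l(t)e^{(l)}$. From $\pi_l'=\pi_{l-1}-\pi_l$, where $\pi_{-1}=0$, we obtain
\[
U'=V-U-\pi_\ell\,a_{\ell+1},\qquad U(0)=a_0 .
\]
Since $\pi_\ell(t)\le\tau^\ell/\ell!\le(3\tau/\ell)^\ell\le(2+\mu)^{-\ell}$, the last term of $U'$ has norm at most $(2+\mu)S$. Applying both bounds of Lemma~\ref{lem:admissible} to $(V,U)$ gives
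\[
\ip{U',U}_P\le S\big((2+\mu)\|U\|_P+S\big)+(2+\mu)S\|U\|_P\lesssim S\,(\|U\|_P^2+S^2)^{1/2}.
\]
So the derivative of $(\|U\|_P^2+S^2)^{1/2}$ is $\lesssim S$. It follows that $\|U(\tau)\|_P\lesssim\tau S$, and then $\|V(\tau)\|_P\lesssim\tau S$ by Lemma~\ref{lem:admissible}. All defects are nonnegative, so \eqref{eq:energy} yields
\[
\pi_\tau(\tau)\,\|e^{(\tau)}\|_2\le\Big\|\sum_{l=0}^\ell\pi_l(\tau)e^{(l)}\Big\|_2\lesssim\tau S .
\]
Stirling's bound $\pi_\tau(\tau)\ge1/(3\sqrt\tau)$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For $k\ge1$, let $J_k=\{j: e_j^l\ne0\text{ for some }l\ge k\}$ be the set of constraints that have not yet settled. These sets decrease with $k$. Put
\[
\Lambda=\lceil C_1p\nu^2\log\Theta\rceil\qquad\text{and}\qquad\ell=\lceil6(2+\mu)\Lambda\rceil .
\]
The universal constant $C_1$ is fixed in Step~2, and is large enough that $\Lambda\ge2W$. The constants hidden in $\lesssim$ do not depend on $C_1$. Fix $k\geq 1$ with $J=J_k\ne\emptyset$, and let $\varrho=\|r_J^\star\|_2$, $k_1=k+\ell$, and $k_2=k_1+\Lambda$. Steps 1 to 3 show that $J_{k_2+W+1}\neq J$.

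\paragraph{Step 1: The defect decays slowly unless it is small.} For $l\ge k$, the pair $(u^l,u^{l+1})$ is $J$-admissible with defect $e^{l+1}$. Let $\bar u^l=\sum_i\chi_iu^{l+i}$. By convexity, $(\bar u^l,\bar u^{l+1})$ is $J$-admissible with defect $\sum_i\chi_ie^{l+1+i}$.

Given $t>k_1$, apply Proposition~\ref{prop:backward} with $a_l=\bar u^{t+\Lambda-l}$ and $\tau=\Lambda+i_0\le2\Lambda$. All time indices involved are at least $k$. Coordinatewise,
\[
e^{(\tau)}=\sum_i\chi_ie^{t-i_0+i}\ge\frac{e^t}{D+1}\ge0 .
\]
Also $\|a_0\|_P\lesssim\phi_{t+\Lambda}\le\phi_{k_2}$ by Proposition~\ref{prop:forward}$(i)$. Hence $\|e^t\|_2\lesssim\Lambda^{3/2}(\phi_{k_2}+\varrho)$. Summing over $k_1<t\le k_2$ and adding $\phi_{k_2}$ gives
\[
\phi_{k_1}\lesssim\Lambda^{5/2}(\phi_{k_2}+\varrho).
\]

\paragraph{Step 2: The defect is small.} By Proposition~\ref{prop:forward}$(iv)$ and $\Lambda\ge2W$, we have $\phi_{k_2}\lesssim\exp(-\gamma\Lambda/2)\phi_{k_1}\le\Theta^{-C_1/16}\phi_{k_1}$. Combine this with Step~1 and $\Lambda\lesssim C_1$. For a universal constant $C_2$ independent of $C_1$,
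\[
\phi_{k_2}\le C_1^{5/2}\,\Theta^{C_2-C_1/16}\,(\phi_{k_2}+\varrho).
\]
Because $\Theta\ge4$ and $\beta\sqrt m\lesssim1$, a universal choice of $C_1$ makes the coefficient at most $1/(8\beta\sqrt m)$. Then
\[
\phi_{k_2}\le\frac{\varrho}{7\beta\sqrt m}\le\frac1{7\beta}\max_{j\in J}r_j^\star .
\]

\paragraph{Step 3: One constraint settles.} If the maximum is zero, then $\phi_{k_2}=0$ and $J_{k_2+1}=\emptyset$. Otherwise a maximizer $j\in J$ has $r_j^\star>2\beta\phi_{k_2}$, and Proposition~\ref{prop:forward}$(iii)$ gives $j\notin J_{k_2+W+1}$.

\paragraph{Step 4: Conclusion.} After at most $m$ rounds no constraint is left. Thus $\phi_{k_0}=0$ for $k_0=1+m(\ell+\Lambda+W+1)$. For a suitable universal $C$ we have $k_0+W+1\le K$. For $k\ge K$ we then get $e^k=0$, and Proposition~\ref{prop:forward}$(ii)$ applied at time $k_0$ gives
\[
|r_j^k-r_j^\star|\le\tfrac14\exp(-\gamma(k-K))\,r_j^\star .
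\]
These two facts are \eqref{eq:relative}. Finally, $u^k\in\range\Pi$ by Proposition~\ref{prop:forward}$(i)$. So $z^k-\zs$ is $P$-orthogonal to $\sol-\sol$, which proves the last claim. \qed

\subsection{Proof of Corollary~\ref{cor:M}}

By \eqref{eq:relative}, $y^k$ has the support of $y^\star$ for $k\ge K$. Fix $j$ with $y_j^\star=0$ and put $f_l=(b-Ax^{K+l})_j-s_j^\star$. It suffices to show that $|f_l|\le s_j^\star/2$ for $l\ge K$.

By \eqref{eq:slack}, $s_j^{k+1}=(b-A\tilde x^{k+1})_j$ for $k\ge K$. If $\tilde x^{k+1}$ equals $x^k$ or $x^{k+1}$, the claim follows from \eqref{eq:relative}. If $\tilde x^{k+1}=2x^{k+1}-x^k$, then $|2f_{l+1}-f_l|\le s_j^\star/4$, and induction gives $|f_l-2^{-l}f_0|\le s_j^\star/4$. Since $f_l$ is a fixed linear function of $u^{K+l}=L^l\Pi u^K$, we have $\sum_i\chi_if_i=0$. Therefore $2^{-D}|f_0|\le\chi(1/2)|f_0|\le s_j^\star/4$. This gives $|f_l|\le s_j^\star/2$ for all $l\ge D$, and $D\le K$. \qed

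\section{Missing proofs from Section~\ref{sec:tu}}\label{app:tu}

We use a standard proximity property of totally unimodular systems.

\begin{lemma}\label{lem:tu}
Let $U$ be totally unimodular, let $g$ be integral, and suppose that $\varepsilon=\|(Uv-g)_+\|_1<1$. Then some $v'$ satisfies $Uv'\le g$ and $\|v'-v\|_\infty\le\varepsilon$.
\end{lemma}

\begin{proof}
Otherwise the system $Uw\le g-Uv$, $\pm w\le\varepsilon\one$ is infeasible. Farkas' lemma gives $(\lambda,\lambda^+,\lambda^-)\ge0$ with
\[
U^\top\lambda+\lambda^+-\lambda^-=0\qquad\text{and}\qquad\ip{\lambda,g-Uv}+\varepsilon\ip{\one,\lambda^++\lambda^-}<0 .
\]
The solutions of the equation that lie in the unit cube form an integral polytope, by total unimodularity \cite[Chapter~19]{Schrijver}. So we may take all entries in $\{0,1\}$. Then $\ip{\lambda,g-Uv}\ge-\varepsilon$, which forces $\lambda^\pm=0$. Hence $U^\top\lambda=0$, and the integer $\ip{\lambda,g}$ lies in $[-\varepsilon,0)$, a contradiction.
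\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tu}]
The eigenvalues of $P$ lie in $[\|A\|_{\rm op},3\|A\|_{\rm op}]$. Take $R=(3\|A\|_{\rm op})^{1/2}\Delta$, so that the points in Assumption~\ref{as:subreg} have $\dist_2(z,\sol)\le4\Delta$. Let $z=(x,y)$ be such a point, let $\xi\in\cF(z)$, and let $I$ be the support of $y$. The system
\[
Ax'\le b,\qquad A_Ix'=b_I,\qquad A^\top y'=-c,\qquad y'\ge0,\qquad y'_{[m]\setminus I}=0
\]
is totally unimodular with integral right-hand side, and its solutions lie in $\sol$. Its total violation at $z$ is at most $\|\xi\|_1$. If $\|\xi\|_1<1$, Lemma~\ref{lem:tu} gives $\dist_2(z,\sol)\le\sqrt{m+n}\,\|\xi\|_1$. Otherwise $\dist_2(z,\sol)\le4\Delta\|\xi\|_1$. So Assumption~\ref{as:subreg} holds with $1/\alpha=4(m+n)\Delta$, and $\nu\le12\|A\|_{\rm op}(m+n)\Delta$. It remains to substitute this into Theorem~\ref{thm:main}, using $\mu\le1$, $\kappa(P)\le3$, and $1\le\|A\|_{\rm op}\le m+n$.
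\end{proof}

\section{Missing proofs from Section~\ref{sec:lower}}\label{app:lower}

We prove Theorem~\ref{thm:lower} in four steps. Put $q=d/2$, $h=m-d$, $\omega=4/\nu\le1/8$, and $Q=\lceil(q-1)/\omega^2\rceil$.

\paragraph{Step 1: A signal that peaks late.} We claim that there are frequencies $\omega_1,\dots,\omega_q\in[\omega,2\omega]$ and complex numbers $c_1,\dots,c_q$ such that, with $\lambda_i=1/(1-\ii\omega_i)$, the sequence $f_l=\operatorname{Re}\sum_ic_i\lambda_i^l$ satisfies
\begin{equation}\label{eq:peak}
f_Q>\bar f:=\max\{0,f_0,\dots,f_{Q-1}\}.
\end{equation}
For distinct frequencies, the divided difference of $t^l$ at $\lambda_1,\dots,\lambda_q$ is a combination of the $\lambda_i^l$ with coefficients independent of $l$. As all $\omega_i\to\omega$, it tends to $\binom l{q-1}\lambda^{l-q+1}$, where $\lambda=1/(1-\ii\omega)$. This limit vanishes for $l<q-1$. For $q\le l\le Q$, the ratio of its moduli at $l$ and $l-1$ is $|\lambda|l/(l-q+1)$. The ratio exceeds one because $l(1-|\lambda|)<Q\omega^2/2\le q-1$. Multiply by a unimodular constant that makes the limit positive at $l=Q$. Then \eqref{eq:peak} holds in the limit, and hence for distinct $\omega_i$ close to $\omega$.

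\paragraph{Step 2: A family of programs with a common modulus.} Use each frequency twice, by setting $\omega_{q+i}=\omega_i$ and $\lambda_{q+i}=\lambda_i$. Let $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_d)$. Choose $v_1,\dots,v_h\in\RR^h$ with Gram matrix $\frac14(I-\frac1{2h}\one\one^\top)$. For $0\le j\le h$, consider
\begin{equation}\tag{$\mathrm{LP}_j$}
\min_{\xi\in\RR^d,\ t\in\RR^h}\ -\ip{\one,\Omega\xi}\qquad\text{s.t.}\qquad\Omega\xi\le0,\qquad\ip{g_i,\xi}+\ip{v_i,t}\le b_i\quad(1\le i\le j).
\end{equation}
The data $g_i,b_i$ are chosen in Step~3, subject to $\|g_i\|_2\le\omega/h$ and $b_i\ge0$. Denote the multipliers of the two groups of constraints by $y$ and $w$. Let $G$ and $V$ have rows $g_i$ and $v_i$ for $i\le j$. Then $\|G\|_{\rm op}\le\omega$, and $V$ has full row rank with singular values in $[1/3,1/2]$. Thus $\|A\|_{\rm op}\le1$. The optimality conditions give
\[
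\sol=\{(\xi,t,y,w):\ \xi=0,\ Vt\le b,\ y=\one,\ w=0\},
\]
so $\oB$ consists of the first $d$ constraints and $\operatorname{rank}A_\oB=d$.

Let $\dist_2(z,\sol)\le1/2$, so that $y>0$. Then $\varepsilon=\dist_2(0,\cF(z))$ bounds the norms of
\[
V^\top w,\qquad\Omega(y-\one)+G^\top w,\qquad\Omega\xi,\qquad(G\xi+Vt-b)_+ .
\]
In turn, $\|w\|_2\le3\varepsilon$, $\|y-\one\|_2\le\varepsilon/\omega+3\varepsilon$, $\|\xi\|_2\le\varepsilon/\omega$, and $\|(Vt-b)_+\|_2\le2\varepsilon$. The last bound puts $t$ within $6\varepsilon$ of $\{t':Vt'\le b\}$. Altogether $\dist_2(z,\sol)\le2\varepsilon/\omega+12\varepsilon\le\nu\varepsilon$.

Write $\zeta_i=\xi_i+\ii(y_i-1)$. Start PPM from $t^0=0$, $w^0=0$, $\zeta_i^0=1/(4\sqrt d)$, and $\zeta_{q+i}^0=\ii/(4\sqrt d)$ for $i\le q$. This point is within $1/4$ of $\sol$, so Assumption~\ref{as:subreg} holds with $\alpha=1/\nu$ and $R=1/4$. By Theorem~\ref{thm:main}, there is one $\bar K$ such that $w^k=0$ for all $k\ge\bar K$ in all these programs.

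Let $K_j<\bar K$ be the last $k$ with $w^k\ne0$ in $(\mathrm{LP}_j)$, with $K_j=0$ if there is none. Since $y^k>0$ throughout, the PPM equations give
\begin{equation}\label{eq:free}
t^{K_j+l}=t^{K_j}\qquad\text{and}\qquad\zeta_i^{K_j+l}=\lambda_i^l\,\zeta_i^{K_j}\qquad\text{for all } l\ge0 .
\end{equation}

\paragraph{Step 3: Adding one constraint.} We choose the data inductively so that $(\mathrm{LP}_j)$ has two properties:
\begin{itemize}
\item[$(a)$] $K_j\ge jQ$;
\item[$(b)$] for each $i\le q$, the numbers $\zeta_i^{\bar K}$ and $\zeta_{q+i}^{\bar K}$ are linearly independent over $\RR$.
\end{itemize}
Both hold for $j=0$. Suppose that they hold for some $j<h$, and consider the trajectory of $(\mathrm{LP}_j)$. By $(b)$ and \eqref{eq:free}, each $c_i$ is a real combination of $\zeta_i^{K_j}$ and $\zeta_{q+i}^{K_j}$. So there is $g\in\RR^d$ with $\ip{g,\xi^{K_j+l}}=f_l$ for all $l\ge0$. From $t^{k+1}=t^k-V^\top w^{k+1}$ we get
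\[
\theta_k:=\ip{v_{j+1},t^k}=\frac1{8h}\sum_{l=1}^k\ip{\one,w^l}.
\]
Thus $\theta_k<\theta_{K_j}$ for $k<K_j$, and $\theta_k=\theta_{K_j}\ge0$ afterwards. For a small $\varepsilon>0$, set
\[
g_{j+1}=\varepsilon g\qquad\text{and}\qquad b_{j+1}=\theta_{K_j}+\varepsilon\bar f .
\]
Along the trajectory of $(\mathrm{LP}_j)$, the new constraint function takes the values
\[
\theta_k-\theta_{K_j}+\varepsilon\big(\ip{g,\xi^k}-\bar f\big).
\]
They are negative for $k<K_j$ if $\varepsilon$ is small. By \eqref{eq:peak}, they are nonpositive for $K_j\le k<K_j+Q$ and positive at $k=K_j+Q$.

A PPM step is uniquely determined by \eqref{eq:step}. Hence the trajectory of $(\mathrm{LP}_{j+1})$ agrees with the old one, and has $w_{j+1}^k=0$, for $k<K_j+Q$. At $k=K_j+Q$ it has $w_{j+1}^k>0$, since otherwise it would still agree with the old one and the new slack \eqref{eq:slack} would be negative. This proves $(a)$ for $j+1$.

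For $\varepsilon=0$ the two trajectories agree forever. A PPM step solves a strongly monotone variational inequality, so it depends continuously on the data and on the current point. Therefore $(b)$ persists for small $\varepsilon>0$. We fix such an $\varepsilon$, small enough that also $\|g_{j+1}\|_2\le\omega/h$.

\paragraph{Step 4: The last positive multiplier belongs to a nonactive constraint.} Consider $(\mathrm{LP}_h)$, let $k=K_h$, and choose $i$ with $w_i^k>0$. Let $s^\star_i=b_i-\ip{v_i,t^k}$ be the limiting slack of this constraint. By \eqref{eq:slack} and \eqref{eq:free},
\[
s_i^\star-\ip{g_i,\xi^{k+1+l}}\ge w_i^{k+l}\qquad\text{for all } l\ge0 .
\]
The construction in the proof of Lemma~\ref{lem:filter} gives a polynomial that vanishes at $\lambda_1,\dots,\lambda_q$, has nonnegative coefficients summing to one, and has a positive constant term. Averaging the inequalities with these coefficients cancels the terms involving $\xi$ and leaves $s_i^\star>0$. So this constraint belongs to $N$, although its multiplier at time $k$ is positive. Hence $z^k\notin\cM$, and
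\[
k\ge hQ\ge\frac{(m-d)(q-1)}{\omega^2}=\frac{(m-d)(d-2)\,\nu^2}{32}.
\]
This completes the proof of Theorem~\ref{thm:lower}. \qed

\end{document}
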